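\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\toP}{\xrightarrow{\PP}}

\title{Change-point asymptotics for textual data: a gambler's ruin approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short direct proof of the theorem of Milo\v{s}evi\'c and Perovi\'c that the CUSUM process of multinomial word counts converges to a time-changed Brownian bridge. Each word is generated as the winner of a tournament of fair games between the word categories, with one Brownian motion for each pair of categories. The centered counts are then exactly a linear combination of these Brownian motions, read at random times. The theorem follows from the law of large numbers and the continuity of Brownian paths. No central limit theorem, functional or finite-dimensional, and no tightness argument is used. The hypotheses are unchanged, and the null distributions of both trimmed test statistics follow from the same estimate.

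\medskip
\noindent\textbf{Keywords:} multinomial counts; CUSUM statistics; Skorokhod embedding; gambler's ruin
\end{abstract}

\section{Introduction}

A change in the vocabulary of a stream of documents can be detected by comparing cumulative word counts with the values expected under constant word probabilities. To calibrate such a test asymptotically, one needs the limiting law of the whole cumulative-sum (CUSUM) process.

Tests for a change in multinomial probabilities were studied in \cite{HS,Bat}. For text, the number of words per month may be random and may grow quickly. Milo\v{s}evi\'c and Perovi\'c \cite[Theorem~3.1]{MP} showed that the CUSUM process then converges to a Brownian bridge whose clock is the limiting cumulative share of words. Their proof quotes the multivariate Donsker theorem, passes to a random number of summands, and composes the result with a random time change. This deduction is brief because the Gaussian approximation is supplied by the quoted theorem.

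The usual proof of the multivariate Donsker theorem has two parts. The central limit theorem identifies the finite-dimensional limits, and a maximal inequality together with a compactness criterion gives tightness. A full account is given in \cite[Section~4]{LMW}. The shorter argument for random words in \cite{BH} takes tightness from the one-dimensional Donsker theorem, which is also an input to the simple proof for the empirical bridge in \cite{Mar}. Strong approximations such as \cite{Ein} give more, but are much harder to prove.

A different line of work goes back to Skorokhod \cite{Sko}. A real random walk can be realized as a Brownian motion observed at stopping times, and then the law of large numbers and uniform continuity yield the invariance principle (see \cite[Section~5.3]{MoP}). This does not carry over directly to count vectors, because Brownian motion in two or more dimensions does not hit prescribed points. Kiefer \cite{Kie} embedded sums of random vectors by using a vector of stopping times, and applied this to the empirical distribution function. His is the closest earlier work, and the general plan of our proof is that of Skorokhod and Kiefer.

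Our contribution is an explicit embedding of this kind that can be verified in a few lines. We draw each word through a succession of duels, which is the ordered pivotal sampling of Deville and Till\'e \cite{DT} with sample size one (see also \cite{Cha}). We drive the duels by one Brownian motion for each \emph{pair} of categories. The mean time that two categories spend playing each other is the product of their probabilities, as in the multi-player ruin problem of Ross \cite{Ros}. The multinomial covariance matrix then appears without any change of coordinates, and the random corpus size is absorbed by Brownian scaling. We are not aware of an earlier use of this pairwise representation.

Section~\ref{sec2} fixes the notation and constructs the embedding. Section~\ref{sec3} proves the limit theorem and derives the null distributions of the two statistics of \cite{MP}. Section~\ref{sec4} compares the proof with the earlier one.

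\section{Proposed methodology}\label{sec2}

We work in the null model of \cite{MP}, in which $V$ keywords are tracked for $T$ months and all remaining words form category $V+1$. The notation is as follows:
\begin{itemize}
\item $e_1,\ldots,e_V$ is the standard basis of $\R^V$, and $e_{V+1}=0$;
\item $\pi_1,\ldots,\pi_{V+1}\geq0$ are the category probabilities, and $\pi=(\pi_1,\ldots,\pi_V)^\top$;
\item the words $Z_1,Z_2,\ldots$ are independent with $\PP(Z_\ell=e_r)=\pi_r$, so they have mean $\pi$ and covariance matrix $\Sigma_p=\operatorname{diag}(\pi)-\pi\pi^\top$;
\item the monthly word totals $m_1,\ldots,m_T$ are nonnegative integers, possibly random and possibly depending on $T$, and are independent of $(Z_\ell)_{\ell\geq1}$;
\item for $0\leq k\leq T$,
\[
M_k=\sum_{i=1}^k m_i,\qquad u_k=\frac{M_k}{M_T},\qquad
C_k=\sum_{\ell=1}^{M_k}Z_\ell,\qquad d_k=C_k-u_kC_T.
\]
\end{itemize}
We take $M_T\geq1$. When $M_T\toP\infty$ this loses nothing, since we may put $m_T=1$ on the event $\{M_T=0\}$, whose probability tends to zero.

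The construction rests on the two-player ruin problem (see \cite[Sections~2.2 and~2.4]{MoP}). Let $\beta$ be a standard real Brownian motion, let $x,y\geq0$, and let $\theta$ be the first time at which $\beta$ takes a value in $\{-x,y\}$. Then
\begin{equation}\label{eq:ruin}
\E\beta(\theta)=0,\qquad \E\theta=xy.
\end{equation}
By the strong Markov property, $\beta(\theta+\cdot)-\beta(\theta)$ is a standard Brownian motion independent of the path up to time $\theta$.

Take independent standard real Brownian motions $W_{rs}$, $1\leq r<s\leq V+1$. Each path is read from left to right, and each reading resumes where the previous reading of that path stopped. Algorithm~\ref{alg} generates one word.

\begin{algorithm}[H]
\caption{Tournament generating one word}\label{alg}
\begin{algorithmic}[1]
\State Give each category $r$ the capital $c_r=\pi_r$, and make category $1$ the leader.
\State For $s=2,\ldots,V+1$ in turn, let the current leader $r$ play against $s$: add the increments of $W_{rs}$ to $c_r$ and subtract them from $c_s$, until $c_rc_s=0$. If then $c_s>0$, make $s$ the leader.
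\State Return $Z=e_r$, where $r$ is the final leader.
\end{algorithmic}
\end{algorithm}

Repeating the tournament gives $Z_1,Z_2,\ldots$. Let $\tau_{rs}(n)$ be the total time for which $W_{rs}$ is read during the first $n$ tournaments, and put
\[
\tau(n)=\bigl(\tau_{rs}(n)\bigr)_{r<s},\qquad w=(\pi_r\pi_s)_{r<s}.
\]

\begin{lemma}\label{lem}
The generated words are independent with $\PP(Z_\ell=e_r)=\pi_r$. Almost surely, $\tau(n)/n\to w$ and
\begin{equation}\label{eq:embed}
\sum_{\ell=1}^n(Z_\ell-\pi)=\sum_{r<s}(e_r-e_s)\,W_{rs}\bigl(\tau_{rs}(n)\bigr),\qquad n\geq0.
\end{equation}
\end{lemma}

\begin{proof}
The players and capitals at the start of a game are determined by the earlier games and have finitely many possible values. Hence, by the strong Markov property, after every game the unread increments are again independent standard Brownian motions, independent of everything read so far. The outcomes and durations of successive tournaments are therefore independent and identically distributed.

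Consider one tournament. By \eqref{eq:ruin} each game is fair, so $\E c_r=\pi_r$ after every game. The leader holds all the capital of the categories that have entered, so at the end $c_r$ is the indicator of $\{Z=e_r\}$. Thus $\PP(Z=e_r)=\pi_r$.

Just before $s$ enters, its capital is $\pi_s$, and for $r<s$ we have $c_r=0$ unless $r$ is the leader. By \eqref{eq:ruin}, the mean time for which $W_{rs}$ is read is $\E(c_r\pi_s)=\pi_r\pi_s$. The strong law of large numbers gives $\tau(n)/n\to w$.

Finally, the vector $\sum_rc_re_r$ starts at $\pi$, ends at $Z$, and moves by $h(e_r-e_s)$ when $r$ gains $h$ from $s$. Summing these moves over $n$ tournaments gives \eqref{eq:embed}, because the increments of each $W_{rs}$ telescope.
\end{proof}

\section{Asymptotic results}\label{sec3}

For a function $f$ on a compact subset of a Euclidean space, write
\[
\omega(f,\delta)=\sup_{\|x-y\|\leq\delta}\|f(x)-f(y)\|.
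\]
If $X_T$ are continuous random functions on such a set, all with the same law, then
\begin{equation}\label{eq:uc}
\delta_T\toP0\quad\text{implies}\quad\omega(X_T,\delta_T)\toP0.
\end{equation}
Indeed, for $a,\delta>0$ we have $\PP(\omega(X_T,\delta_T)>a)\leq\PP(\delta_T>\delta)+\PP(\omega(X_1,\delta)>a)$. Let $T\to\infty$ and then $\delta\to0$, using the uniform continuity of $X_1$. No independence between $X_T$ and $\delta_T$ is required.

Let $W$ be a standard Brownian motion in $\R^V$, and let $B_0(u)=W(u)-uW(1)$, $0\leq u\leq1$.

\begin{theorem}[{\cite[Theorem~3.1]{MP}}]\label{thm}
Let $\Lambda:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. If, as $T\to\infty$,
\[
M_T\toP\infty\qquad\text{and}\qquad
\eta_T:=\sup_{t\in[0,1]}\bigl|u_{\lfloor Tt\rfloor}-\Lambda(t)\bigr|\toP0,
\]
then the process $D_T(t)=d_{\lfloor Tt\rfloor}/\sqrt{M_T}$ satisfies
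\[
D_T\Rightarrow\Sigma_p^{1/2}B_0\bigl(\Lambda(\,\cdot\,)\bigr)\qquad\text{in }D([0,1],\R^V).
\]
\end{theorem}

\begin{proof}
Generate the words as in Lemma~\ref{lem}, from Brownian motions independent of the monthly totals. This does not change the law of $D_T$. For $x=(x_{rs})_{r<s}$ with nonnegative coordinates and for $u\in[0,1]$, put
\[
F_T(x)=\sum_{r<s}(e_r-e_s)\frac{W_{rs}(M_Tx_{rs})}{\sqrt{M_T}},
\qquad
\Gamma_T(u)=F_T(uw)-uF_T(w).
\]
Given $M_T$, the processes $W_{rs}(M_T\,\cdot\,)/\sqrt{M_T}$ are independent standard Brownian motions. Hence the law of $F_T$ does not depend on $T$, and $u\mapsto F_T(uw)$ is a Brownian motion with covariance matrix
\[
\sum_{r<s}\pi_r\pi_s(e_r-e_s)(e_r-e_s)^\top
=\tfrac12\,\E\bigl[(Z_1-Z_2)(Z_1-Z_2)^\top\bigr]=\Sigma_p.
\]
So, for every $T$, the process $\Gamma_T$ has exactly the law of $\Sigma_p^{1/2}B_0$.

Since $d_k=(C_k-M_k\pi)-u_k(C_T-M_T\pi)$, identity \eqref{eq:embed} gives
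\begin{equation}\label{eq:exact}
\frac{d_k}{\sqrt{M_T}}=F_T\!\left(\frac{\tau(M_k)}{M_T}\right)-u_kF_T\!\left(\frac{\tau(M_T)}{M_T}\right).
\end{equation}
The two arguments of $F_T$ differ from $u_kw$ and $w$, respectively, by at most
\[
\delta_T=\frac1{M_T}\max_{0\leq j\leq M_T}\|\tau(j)-jw\|.
\]
Almost surely $\|\tau(n)-nw\|=o(n)$, and hence $\max_{j\leq n}\|\tau(j)-jw\|=o(n)$. As $M_T\toP\infty$, it follows that $\delta_T\toP0$.

The coordinates of $w$ are at most $1/4$, so all these arguments lie in the unit cube on the event $\{\delta_T\leq3/4\}$, whose probability tends to one. On this event, with $\omega(F_T,\cdot)$ taken on the cube, \eqref{eq:exact} and \eqref{eq:uc} give
\begin{equation}\label{eq:key}
\Delta_T:=\max_{0\leq k\leq T}\left\|\frac{d_k}{\sqrt{M_T}}-\Gamma_T(u_k)\right\|
\leq2\,\omega(F_T,\delta_T)\toP0.
\end{equation}
Using \eqref{eq:uc} once more,
\[
\sup_{t\in[0,1]}\bigl\|D_T(t)-\Gamma_T(\Lambda(t))\bigr\|
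\leq\Delta_T+\omega(\Gamma_T,\eta_T)\toP0.
\]
The Skorokhod distance is at most the uniform distance, and $\Gamma_T\circ\Lambda$ has the asserted limiting law for every $T$. The theorem follows from Slutsky's lemma, by which two sequences whose distance tends to zero in probability have the same weak limit \cite[Theorem~3.1]{Bil}.
\end{proof}

\begin{remark}\label{rem}
The conclusion $\Delta_T\toP0$ uses only $M_T\toP\infty$; the function $\Lambda$ enters in the last display alone. The proof never divides by a probability or inverts a matrix, so it covers vanishing $\pi_r$ and singular $\Sigma_p$.
\end{remark}

We turn to the test statistics. From now on, let $\pi_1,\ldots,\pi_{V+1}>0$, so that $\Sigma_p$ is invertible, and fix $\varepsilon\in(0,1/2)$. With $\widehat\pi=C_T/M_T$ and $\widehat\Sigma_p=\operatorname{diag}(\widehat\pi)-\widehat\pi\widehat\pi^\top$, the statistics of \cite{MP} are
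\[
B=\max_{\varepsilon\leq k/T\leq1-\varepsilon}Q_k,\qquad
B^\star=\max_{\varepsilon\leq u_k\leq1-\varepsilon}Q_k,
\qquad\text{where}\quad
Q_k=\frac{d_k^\top\widehat\Sigma_p^{-1}d_k}{M_T\,u_k(1-u_k)}.
\]
We set them to zero when they are undefined, which in both corollaries below has probability tending to zero. The continuous process
\[
q_T(u)=\frac{\Gamma_T(u)^\top\Sigma_p^{-1}\Gamma_T(u)}{u(1-u)},\qquad0<u<1,
\]
has the law of $\|B_0(u)\|^2/(u(1-u))$. If $M_T\toP\infty$, the strong law gives $\widehat\pi\toP\pi$, and so $\widehat\Sigma_p^{-1}\toP\Sigma_p^{-1}$. Since $\sup_u\|\Gamma_T(u)\|$ is finite and has a fixed law, \eqref{eq:key} implies that, for each compact interval $J\subset(0,1)$,
\begin{equation}\label{eq:Q}
R_T(J):=\max_{k:\,u_k\in J}|Q_k-q_T(u_k)|\toP0.
\end{equation}

\begin{corollary}[Calendar-time trimming; {\cite[Corollary~3.3]{MP}}]\label{cor1}
If the hypotheses of Theorem~\ref{thm} hold and the interval $I=[\Lambda(\varepsilon),\Lambda(1-\varepsilon)]$ lies in $(0,1)$, then
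\[
B\Rightarrow\sup_{u\in I}\frac{\|B_0(u)\|^2}{u(1-u)}.
\]
\end{corollary}

\begin{proof}
Let $h_T$ be the Hausdorff distance between $I$ and the grid $\{u_k:\varepsilon\leq k/T\leq1-\varepsilon\}$. Since $\Lambda$ maps $[\varepsilon,1-\varepsilon]$ onto $I$, for $T\geq1/(1-2\varepsilon)$ we have $h_T\leq\eta_T+\omega(\Lambda,1/T)\toP0$. Choose a compact interval $J\subset(0,1)$ containing $I$ in its interior. With probability tending to one the grid lies in $J$ and $\widehat\Sigma_p$ is invertible, and then
\begin{equation}\label{eq:max}
\Bigl|B-\max_{u\in I}q_T(u)\Bigr|\leq R_T(J)+\omega(q_T|_J,h_T).
\end{equation}
The right-hand side tends to zero in probability by \eqref{eq:Q} and \eqref{eq:uc}, while $\max_Iq_T$ has the stated law.
\end{proof}

\begin{corollary}[Cumulative-word trimming]\label{cor2}
If $g_T:=\max_{i\leq T}m_i/M_T\toP0$, then
\[
B^\star\Rightarrow\sup_{u\in[\varepsilon,1-\varepsilon]}\frac{\|B_0(u)\|^2}{u(1-u)}.
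\]
\end{corollary}

\begin{proof}
Since $g_T\geq1/M_T$, we have $M_T\toP\infty$, so \eqref{eq:Q} holds. Put $I=[\varepsilon,1-\varepsilon]$. The gaps of $0=u_0\leq\cdots\leq u_T=1$ are at most $g_T$, so each closed subinterval of $I$ of length $g_T$ contains some $u_k$. When $g_T\leq1-2\varepsilon$, the grid $\{u_k:u_k\in I\}$ is therefore within Hausdorff distance $g_T$ of $I$. Now \eqref{eq:max} holds for $B^\star$, with $J=I$ and with $g_T$ in place of $h_T$, and we conclude as before.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm} we have $g_T\leq2\eta_T+\omega(\Lambda,1/T)\toP0$. Thus Corollary~\ref{cor2} contains \cite[Corollary~3.4]{MP}. The existence of $\Lambda$ is assumed in that statement, although its proof also uses it only through $g_T\toP0$.
\end{remark}

\section{Concluding remarks and outlook}\label{sec4}

The whole proof of the limit theorem consists of Lemma~\ref{lem}, the observation \eqref{eq:uc}, and the estimate \eqref{eq:key} with the display after it. Besides the scaling, continuity and strong Markov property of real Brownian motion, it quotes only the ruin identities \eqref{eq:ruin}, the strong law of large numbers and Slutsky's lemma. None of these approximates a sum by a Gaussian variable.

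Each of the three steps in \cite{MP} is replaced by something more elementary. The multivariate Donsker theorem, with its central limit theorem, maximal inequality and compactness criterion, is replaced by the exact identity \eqref{eq:embed}. This is the main saving, since the remaining steps in \cite{MP} are short once that theorem is granted. The passage to a random index becomes Brownian scaling. The continuity of composition in the Skorokhod space becomes a triangle inequality in the uniform norm.

Lemma~\ref{lem} does not use the particular values of the vectors $e_r$, so the same tournament embeds any finitely supported law on $\R^V$. One could therefore let the players be document types instead of words. This may offer an equally elementary route to the document-level asymptotics raised in \cite[Remark~3.6]{MP}, which we do not pursue here.

\end{document}
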